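\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath,enumerate}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}

\title{Sequential Linear Contracts beyond Matroids: A Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study linear contracts for an agent who takes costly, independent actions one at a time and then hands the principal a feasible set of the actions taken. Pashkovich, Skitsko and Xing studied this problem when feasibility is given by a matroid. We show that every other kind of constraint makes it intractable, in the following sense. Fix any finite downward closed set system, and consider the instances obtained by replacing its elements with parallel copies. If the system is a matroid, then an optimal linear contract can be found in polynomial time. For every other system, even one with three elements, the problem is $\PSPACE$-hard. Moreover, for every such system and every $\psi>0$, no polynomial time algorithm finds a linear contract within a factor $n^{1-\psi}$ of the best one unless $\mathsf P=\mathsf{NP}$, where $n$ is the number of actions. The same bound holds for estimating the utility of the best linear contract, a task for which we give an $O(n\log n)$-approximation. The agent's own problem, the combinatorial Pandora's box problem, obeys the same dichotomy between $\mathsf P$ and $\PSPACE$-completeness.
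\end{abstract}

\section{Introduction}

Suppose that a hospital, the principal, hires a consultant, the agent, to find imaging equipment. The hospital can use either one integrated system, or one scanner together with one software package. There are many offers of each of these three kinds. The value of an offer becomes known only after a costly trial. The consultant runs trials one after another, decides privately when to stop, and presents the best usable combination among the offers tried. As payment, the consultant receives a share of its value. Which share should the hospital promise?

The constraint in this example is very simple, and the best combination of known offers is evident. However, it is not a matroid, while the existing algorithms for sequential contracts concern a single choice~\cite{efs,hss} or a matroid~\cite{psx}. It is natural to ask whether this restriction comes from the methods or from the problem.

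We show that it comes from the problem. The hospital's task is $\PSPACE$-hard, and it is hard to approximate within an almost linear factor. The same holds for every downward closed constraint on the kinds of offers that is not a matroid.

\subsection{Sequential Model Description}

We use the model of~\cite{psx}, with a general constraint in place of the matroid.

\subsubsection*{Publicly Known Information.}
A \emph{template} $\T=(K,\mathcal I)$ consists of a finite set $K$ of \emph{categories} and a downward closed family $\mathcal I\subseteq 2^K$. We assume that $\mathcal I$ contains all singletons, since other categories can be deleted. The template is fixed and is not part of the input.

An \emph{instance over $\T$} has a set $E$ of $n$ elements. Element $i$ has a category, a cost $c_i\ge 0$ and a random value $X_i\geq 0$. The values are independent, and each distribution is given as a list of at most $m$ outcomes with their probabilities. All numbers are rational and encoded in binary. A set of elements is \emph{feasible} if their categories are distinct and form a set in $\mathcal I$. In other words, the elements are parallel copies of the categories.

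\subsubsection*{Decisions of Principal and Agent.}
The principal announces a \emph{linear contract} $\alpha\in[0,1]$. The agent then probes elements adaptively, paying $c_i$ to see $X_i$. After halting, the agent returns a feasible set of probed elements with the largest total value. This value is the \emph{reward}, and the agent is paid an $\alpha$ fraction of it.

\subsubsection*{Utility of Principal and Agent.}
For a strategy $\pi$, let $R(\pi)$ be the expected reward and let $q_i(\pi)$ be the probability that $i$ is probed. The agent's utility under $\alpha$ is
\[
U_A(\alpha):=\max_\pi\Big(\alpha R(\pi)-\sum_{i}c_iq_i(\pi)\Big).
\]
A \emph{best response} $\pi_\alpha$ is a maximizer with the largest reward, so ties are broken in favor of the principal. It can be taken to be deterministic. The principal's utility is $U_P(\alpha):=(1-\alpha)R(\pi_\alpha)$, and $\OPT:=\max_\alpha U_P(\alpha)$.

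The \emph{welfare} of $\pi$ is $U(\pi):=R(\pi)-\sum_ic_iq_i(\pi)$. We write $W:=U_A(1)$ for the maximum welfare and call a strategy \emph{optimal} if it attains $W$.

\subsection{Our Results}

Our central problem is the following one.

\begin{problem}[\textbf{OLCP$(\T)$: Optimal Linear Contract Problem}]
Given an instance over $\T$, find $\alpha$ with $U_P(\alpha)=\OPT$.
\end{problem}

Once the contract is fixed, the agent faces the next problem, up to scaling of the values. It is the price of information problem of Singla~\cite{singla}.

\begin{problem}[\textbf{PB$(\T)$: Pandora's Box Problem}]
Given an instance over $\T$ and a rational number $w$, decide whether $W\ge w$.
\end{problem}

The easy side of the dichotomy follows from known techniques~\cite{singla,efs,psx}, and we include it for completeness.

\begin{theorem}\label{thm:matroid}
If the fixed template $\T$ is a matroid, then OLCP$(\T)$ and PB$(\T)$ can be solved in polynomial time.
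\end{theorem}

Our main results show that every other template is intractable, both exactly and approximately.

\begin{theorem}\label{thm:exact}
If $\T$ is not a matroid, then OLCP$(\T)$ is $\PSPACE$-hard, and deciding whether $\OPT$ is at least a given number is $\PSPACE$-complete. This holds even for $m\le 6$.
\end{theorem}

\begin{theorem}\label{thm:approx}
Let $\T$ be a template that is not a matroid, let $\psi\in(0,1)$, and let $m$ be part of the input. Unless $\mathsf P=\mathsf{NP}$, no deterministic polynomial time algorithm can do either of the following on all instances over $\T$:
\begin{enumerate}[(a)]
\item output $\alpha$ with $U_P(\alpha)\ge \OPT/n^{1-\psi}$;
\item output a number $V$ with $V\le\OPT\le n^{1-\psi}V$.
\end{enumerate}
\end{theorem}

The exponent in part (b) is best possible.

\begin{theorem}\label{thm:upper}
For every template $\T=(K,\mathcal I)$, one can compute in polynomial time a number $V$ with $V\le \OPT\le 2|K|\,n\ln(2n)\,V$.
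\end{theorem}

On the way to Theorem~\ref{thm:exact} we also classify the agent's problem.

\begin{theorem}\label{thm:agent}
If $\T$ is not a matroid, then PB$(\T)$ is $\PSPACE$-complete, even for $m\le4$.
\end{theorem}

It follows that Theorems~\ref{thm:exact}, \ref{thm:approx} and~\ref{thm:agent} give hardness for every class of downward closed systems that contains a non-matroid and is closed under deleting elements and adding parallel copies. Note that for a fixed template, a best feasible set of known values is found by inspecting a constant number of candidates. So the hardness is caused by the search, and not by the underlying optimization problem.

\subsection{Our Techniques}

Every non-matroid contains the constraint of the hospital, for which the reward has the form $\max(A,B+C)$. We use $A$ as a fixed fallback. We put many \emph{prizes} in category $B$, and one costly \emph{key} in category $C$. As soon as a prize turns out to be nonzero, it is optimal to probe the key, and the value of the remaining search has a closed form. Thus the whole difficulty lies in what the agent does while all prizes are zero. Since the prizes share the key, they interact in pairs, and we can program these interactions. One construction makes the agent play a subset sum game against nature. Another one makes the agent solve a maximum acyclic subgraph problem, with an inverse polynomial gap.

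Hardness for the agent does not by itself give hardness for the principal. Indeed, $W$ can always be approximated within the constant factor $|K|$. To pass to contracts, we add rare and very large outcomes, so that the elements become affordable one at a time as $\alpha$ approaches $1$. The principal's utility is then governed by the \emph{marginal} contributions of the elements to the welfare. We make all these contributions tiny, except for two, each of which is large exactly when a given $\mathsf{NP}$ instance is a yes-instance. A good contract has to point to a yes-instance among the two, and this suffices to solve satisfiability.

\subsection{Related Work}

\subsubsection*{Sequential Contracts}
Ezra, Feldman and Schlesinger~\cite{efs} introduced the model for a single choice. They compute optimal linear contracts for independent actions, and rule out constant factor approximations for correlated actions. Hoefer, Schecker and Schewior~\cite{hss} study a related single choice model. The closest work is that of Pashkovich, Skitsko and Xing~\cite{psx}, who consider arbitrary matroids and relate the contract problem to matroid unreliability. We take from them the model and the use of parallel copies. Our lower bounds need no correlation and only a constant number of categories.

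\subsubsection*{Pandora's Box and the Price of Information}
Weitzman~\cite{weitzman} solved the single choice problem. Kleinberg, Waggoner and Weyl~\cite{kww} and Singla~\cite{singla} extended the solution to matroids and gave approximation algorithms for other constraints. Hardness is known for several variants of the search process, including order constraints~\cite{bfll} and nonobligatory inspection~\cite{fll}. Singla asked whether the basic model is hard under matching constraints, see also~\cite{bw}. This is a special case of Theorem~\ref{thm:agent}: for the hospital's template, the feasible sets in our instances are the matchings of a tree of diameter three.

\subsubsection*{Combinatorial Contract Theory}
For an agent who chooses all actions at once, optimal linear contracts are computable for gross substitutes rewards~\cite{defk} and hard to approximate for submodular rewards~\cite{efs2}. Geometrically spaced critical values, and upper bounds on welfare in terms of the best linear contract, go back to D\"utting, Roughgarden and Talgam-Cohen~\cite{drt}. Lemma~\ref{lem:marginal} and Theorem~\ref{thm:upper} build on these ideas. We also borrow subset sum games~\cite{travers,fj}, the idea of hiding a hard instance behind a costly box~\cite{bfll}, and Selman's argument that satisfiability has no efficient selector unless $\mathsf P=\mathsf{NP}$~\cite{selman}.

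\section{Grade, Surrogate and Matroid Templates}

The \emph{grade} $\tau_i(\alpha)$ of element $i$ is the solution of $\E(\alpha X_i-\tau)^+=c_i$, with $\tau_i(\alpha):=+\infty$ if $c_i=0$. Its \emph{surrogate} is $Y_i(\alpha):=\min\{\alpha X_i,\tau_i(\alpha)\}$. We write $\tau_i$ and $Y_i$ when $\alpha=1$.

\begin{proposition}[\cite{weitzman,kww,singla}]\label{prop:surrogate}
We have $U_A(\alpha)\le\E\big[\max_{I\text{ feasible}}\sum_{i\in I}Y_i(\alpha)\big]$. Equality holds if the feasible sets form a matroid.
\end{proposition}

The proposition also applies in the middle of a search, if probed elements are regarded as free and deterministic.

The function $U_A$ is a maximum of finitely many affine functions with slopes $R(\pi)$. So it is convex, and for $\alpha<1$ its right derivative equals $R(\pi_\alpha)$.

\begin{proof}[of Theorem~\ref{thm:matroid}]
The feasible sets form a matroid, so Proposition~\ref{prop:surrogate} holds with equality. The maximum in it depends only on the largest surrogate in each category. These $|K|$ random variables are independent, and each takes at most $nm$ values. Hence $U_A(\alpha)$ can be computed by enumeration. This solves PB$(\T)$.

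For $c_i>0$ we have
\[
\tau_i(\alpha)=\max_v\frac{\alpha\,\E[X_i\mathbf 1_{X_i\ge v}]-c_i}{\Pr[X_i\ge v]},
\]
where $v$ ranges over the support of $X_i$. Consider these $O(nm)$ lines, together with the zero line and the lines $\alpha\mapsto\alpha v$ for all outcomes $v$. Between two consecutive intersection points, all possible surrogate values are affine in $\alpha$, and their order and signs do not change. For each realization the greedy algorithm therefore selects a fixed set, and so $U_A$ is affine on the interval. Two evaluations give its slope, and hence $U_P$ on the interval. The best left endpoint is an optimal contract.
\qed\end{proof}

\section{Keyed Instances}

From now until Section~\ref{sec:upper}, $\T$ is not a matroid. The next lemma is the well known local form of the augmentation axiom.

\begin{lemma}\label{lem:minor}
There are a set $J\subseteq K$ and distinct categories $A,B,C\notin J$ such that $J+A$ and $J+B+C$ are in $\mathcal I$, while $J+A+B$ and $J+A+C$ are not.
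\end{lemma}
\begin{proof}
Take $I,I'\in\mathcal I$ with $|I|<|I'|$ such that no member of $I'\setminus I$ extends $I$, and with $|I\setminus I'|$ as small as possible. Since $\mathcal I$ is downward closed, there is $A\in I\setminus I'$. Let $J:=I-A$. By minimality, some $B\in I'\setminus I$ extends $J$, and then some other $C\in I'\setminus I$ extends $J+B$. Neither of them extends $I=J+A$.
\qed\end{proof}

\begin{definition}
A \emph{keyed instance} with parameter $a\ge2$ has the following elements.
\begin{enumerate}[(i)]
\item For each category in $J$, a free element of deterministic value $3a$. In category $A$, a free element of deterministic value $a$.
\item The \emph{key}, in category $C$. It has cost $1$ and value $a$ or $0$, each with probability $1/2$.
\item \emph{Prizes}, in category $B$, with positive costs and values in $\{0\}\cup[2,a]$.
\item \emph{Switches}, in category $C$, with positive costs. Switch $j$ has value $a-t_j$ or $0$. Its \emph{threshold} $t_j\in[2,a)$ is at least the grade of every prize.
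\end{enumerate}
\end{definition}

An element \emph{hits} if its value is nonzero, and \emph{misses} otherwise. The elements in (i) are free and reveal nothing, so we may assume that they are probed first. At any moment, let $b$ be the largest revealed prize value and let $a-t$ be the largest revealed value in category $C$. Initially $b=0$ and $t=a$. We call $t$ the \emph{current threshold}.

A feasible set that omits a category of $J$ has value at most $3a|J|$. By Lemma~\ref{lem:minor}, the reward upon halting is therefore
\[
3a|J|+\max(a,\,b+a-t)=3a|J|+a+(b-t)^+.
\]
The word \emph{net} means that the constant $3a|J|+a$ has been subtracted.

Consider a state in which the key is unprobed. Let $Z$ be the maximum of $b$ and the surrogates of the unprobed prizes. Let $a-\Theta$ be the maximum of $a-t$ and the surrogates of the unprobed switches. The next lemma solves the search from the moment a prize hits.

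\begin{lemma}\label{lem:key}
Probing the key now and continuing optimally has net value
\begin{equation}\label{eq:key}
\tfrac12\E Z-1+\tfrac12\E(b-\Theta)^+,
\end{equation}
not counting costs already paid. If $b\ge2$, then no continuation is better.
\end{lemma}
\begin{proof}
Note that $\Theta$ is at least $2$ and at least the grade of every prize. Hence $(Z-\Theta)^+=(b-\Theta)^+$.

If the key hits, then the threshold becomes $0$. What remains is a single choice problem on the prizes, of value $\E Z$. If the key misses, then Proposition~\ref{prop:surrogate} bounds the value by $\E(Z-\Theta)^+=\E(b-\Theta)^+$. A single choice search on the switches attains this bound. This proves~\eqref{eq:key}.

The surrogate of the key is $a-2$ or $0$. So Proposition~\ref{prop:surrogate} bounds every continuation by $\frac12\E(Z-2)^++\frac12\E(Z-\Theta)^+$. For $b\ge2$ this equals~\eqref{eq:key}.
\qed\end{proof}

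\section{Hardness of the Agent's Problem}\label{sec:pspace}

A \emph{subset sum game} has positive integer weights $s_1,\dots,s_h$ and an integer target $\sigma^*$. Each round $r=1,\dots,h$ belongs to the existential or to the universal player, who decides whether to add $s_r$ to a running total. The existential player wins if the final total $\sigma$ equals $\sigma^*$. The first part of the next lemma is known~\cite{travers,fj}, and the second part comes from the same reduction.

\begin{lemma}\label{lem:game}
Deciding the winner of a subset sum game is $\PSPACE$-hard. It is also $\PSPACE$-hard to find the winning first move, under the promise that round $1$ is existential and exactly one of its two moves is winning.
\end{lemma}
\begin{proof}
Take a quantified 3-CNF formula and use one decimal digit per clause. Setting a variable adds, in each digit, the number of literals of that clause which become true. Afterwards the existential player has two rounds per clause, and may add one unit to its digit in each. All digits of the target are $3$. There are no carries, so the target can be reached exactly when all clauses are satisfied. Every round is a choice between two numbers. Subtract the smaller one from both and from the target, and drop the round if they are equal.

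For the second part, let $\Phi$ be a closed quantified formula. Apply this reduction to a prenex 3-CNF form of $\exists x_0\,[(x_0\to\Phi)\wedge(\neg x_0\to\neg\Phi)]$ in which $x_0$ comes first. The only winning value of $x_0$ is the truth value of $\Phi$.
\qed\end{proof}

\subsection{The Construction}

The construction has a small parameter $\zeta>0$. In this section, $O(\cdot)$ and $\Omega(\cdot)$ hide factors between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$, for a fixed polynomial in the size of the game. These factors do not depend on $\zeta$ or on the strategy. Hence some $\zeta$ of polynomial bit size is small enough for all the arguments below. Let
\[
S:=\sum_r s_r,\quad z_k:=2^{k-h},\quad g:=2^{-h-1},\quad \lambda:=\frac{4-2g}{4-g},\quad \rho:=2^{-h}\lambda(1-\lambda),\quad\varepsilon:=\zeta^{2h+2}.
\]
For a universal round $r$ let $\eta_r:=\zeta^{2(h-r)+2}$ and $\gamma_r:=\zeta\eta_r$. For an existential round let $\eta_r:=0$. Define $\lambda_r$ and $d_r$ by the linear equations
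\begin{equation}\label{eq:lambda}
d_r=\zeta(2-\lambda_r),\qquad \tfrac12\lambda_r(4-g)-(2-g)=d_r(1-2z_r).
\end{equation}
Then $\lambda_r=\lambda+O(\zeta)$. We build a keyed instance with $a:=h+6$ and two kinds of prizes.
\begin{enumerate}[(i)]
\item For each universal round $r$, \emph{switch $r$} hits with probability $1/2$. It has threshold $6+h-r$ and cost $\varepsilon\gamma_r$. Let $\omega_r\in\{0,1\}$ indicate that it hits.
\item For $l=1,\dots,h$, \emph{anchor $l$} is a prize with value $6$ or $0$, each with probability $1/2$. Its cost is $g_l/2$, where $g_l:=g+\zeta z_l^2$. Its grade is $6-g_l>5$.
\item For $r=1,\dots,h$, \emph{item $r$} is a prize that hits with probability $\varepsilon s_r$. Given a hit, its value is $2$ with probability $\lambda_r$, it is $v_r:=7+h-r$ with probability $\eta_r$, and it is $6$ otherwise.
\end{enumerate}
Let $t^*$ be the minimum of $a$ and the thresholds of all switches with $\omega_l=1$, and let $D_r:=(v_r-t^*)^+$. The cost of item $r$ is
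\[
c_r:=\varepsilon s_r\Big(d_r(1-z_r)^2+2(1-\lambda_r)+\frac{\eta_r}2\big(v_r-6+\E D_r\big)\Big)+\varepsilon^2\,2^r\rho\, s_r\Big(S-\sigma^*-\frac{s_r}2\Big).
\]
Thus $c_r=\varepsilon s_r(2(1-\lambda)+O(\zeta))>0$, and every item has grade $4+O(\zeta)$. All thresholds are at least $6$, so this is indeed a keyed instance.

Intuitively, the anchors act as a clock, the switches announce the moves of the universal player, and probing item $r$ means adding $s_r$.

\subsection{Characterization of Optimal Strategies}

Fix a deterministic strategy and an outcome $\omega$ of the switches. The \emph{miss path} is the sequence of probes made when all prizes miss, until the strategy halts or probes the key. Call the strategy \emph{regular} if it continues optimally after a prize hits, and every miss path probes all anchors in the order $1,\dots,h$ and does not probe the key.

\begin{lemma}\label{lem:regular}
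Every optimal deterministic strategy is regular.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:key}, the net value after a hit of an anchor is exactly $2$. Ignoring items and switches changes the net welfare by $O(\varepsilon)$. What remains, for each $\omega$, is a sequence of anchors followed by halting or by the key. Anchor $l$ in position $i$ contributes $2^{-i}(2-g_l)$.

Suppose that the sequence ends with $j$ anchors unprobed. From that point, probing all of them is worth at least $(1-2^{-j})(2-g-\zeta)$. Halting is worth $0$. By~\eqref{eq:key}, the key is worth at most $2(1-2^{-j})-2^{-j}$. Since $g=2^{-h-1}$, probing the key loses $\Omega(1)$, and so does halting when $j\geq1$. Among the orders of all anchors, the order of increasing $g_l$ is better than any other by $\Omega(\zeta)$. Each $\omega$ has probability $\Omega(1)$, so any deviation loses $\Omega(\zeta)-O(\varepsilon)>0$.
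\qed\end{proof}

On a miss path of a regular strategy, a probe happens at \emph{time $k$} if exactly $k$ anchors precede it. Let $I$ be the set of items on the path, and let $k_r$ be the time of item $r$. Let $I'$ and $k'_r$ denote the same for the switches. For $r\in I$, let $S_r$ be the total weight of the items still unprobed just after item $r$. All of these are functions of $\omega$. Finally, let
\[
V_k:=\sum_{l>k}2^{k-l}(2-g_l)
\]
be the value of probing the anchors $k+1,\dots,h$. The next lemma expands the welfare to second order in $\varepsilon$.

\begin{lemma}\label{lem:expansion}
The net welfare of a regular strategy is $V_0+\varepsilon\Psi+\varepsilon^2\rho\,Q+O(\varepsilon^2\zeta)$, where
\begin{align*}
\Psi&:=\E\Big[\sum_{r\in I}2^{-k_r}s_r\Big(\frac{\eta_r}2(D_r-\E D_r)-d_r(z_{k_r}-z_r)^2\Big)-\sum_{r\in I'}2^{-k'_r}\gamma_r\Big],\\
Q&:=\E\Big[\sum_{r\in I}s_r\Big(S_r-2^{r-k_r}\big(S-\sigma^*-\tfrac{s_r}2\big)\Big)\Big].
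\end{align*}
\end{lemma}
\begin{proof}
Let $\Pi_r$ be the probability that all items preceding item $r$ on the path miss, and define $\Pi'_r$ likewise for switch $r$. Let $\Phi_r$ be the expected net value after item $r$ hits. Such a hit replaces the contribution $V_{k_r}$ of the later anchors by $\Phi_r$. So the net welfare is exactly
\begin{equation}\label{eq:exact}
V_0+\E\Big[\sum_{r\in I}2^{-k_r}\Pi_r\big(\varepsilon s_r(\Phi_r-V_{k_r})-c_r\big)-\sum_{r\in I'}2^{-k'_r}\Pi'_r\,\varepsilon\gamma_r\Big].
\end{equation}

We compute $\Phi_r$ from Lemma~\ref{lem:key}, writing $k=k_r$. Let $\bar D_r$ be the expectation of $D_r$ given the switches probed so far. A hit with value $6$ is worth $2$. The surrogate of each switch is within $O(\varepsilon)$ of its value, so a hit with value $v_r$ is worth $2+\frac12(v_r-6+\bar D_r)+O(\varepsilon)$. A hit with value $2$ is worth $\frac12\E(Z-2)$. In this case $Z$ is the grade of the first later anchor that hits, if there is one. With probability $z_k$ there is none. Then each unprobed item $j$ raises $Z$ to $4+O(\zeta)$ with probability $\varepsilon s_j(1-\lambda_j)$. Hence
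\[
\tfrac12\E(Z-2)=\tfrac12\sum_{l>k}2^{k-l}(4-g_l)+\varepsilon z_k(1-\lambda)S_r+O(\varepsilon\zeta).
\]

We have $\sum_{l>k}2^{k-l}=1-z_k$ and $\sum_{l>k}2^{k-l}z_l^2=2z_k(1-z_k)$. Together with~\eqref{eq:lambda}, this gives
\[
\frac{\lambda_r}2\sum_{l>k}2^{k-l}(4-g_l)-V_k=d_r(1-z_k)(1-2z_r+z_k)=d_r(1-z_r)^2-d_r(z_k-z_r)^2.
\]
Using the definition of $c_r$ and the identity $z_k\lambda(1-\lambda)=2^k\rho$, we obtain
\begin{align*}
\varepsilon s_r(\Phi_r-V_k)-c_r={}&\varepsilon s_r\Big(\frac{\eta_r}2(\bar D_r-\E D_r)-d_r(z_k-z_r)^2\Big)\\
&+\varepsilon^2\rho\,s_r\Big(2^kS_r-2^r\big(S-\sigma^*-\tfrac{s_r}2\big)\Big)+O(\varepsilon^2\zeta).
\end{align*}
This expression and $\varepsilon\gamma_r$ are both $O(\varepsilon\zeta)$, while $\Pi_r$ and $\Pi'_r$ are $1-O(\varepsilon)$. So replacing $\Pi_r$ and $\Pi'_r$ by $1$ changes~\eqref{eq:exact} by $O(\varepsilon^2\zeta)$. Finally, the decision to probe item $r$ depends only on the switches probed before it. Therefore $\bar D_r$ can be replaced by $D_r$ inside the expectation.
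\qed\end{proof}

Call a regular strategy \emph{canonical} if the following conditions hold on every miss path, the last two for every universal round $r$.
\begin{description}
\item[(T)] Every item $r$ is probed at time $r$ or not at all.
\item[(U$_r$)] Item $r$ is probed if and only if $\omega_r=1$.
\item[(S$_r$)] Switch $r$ is probed at time $r$.
\end{description}
A canonical strategy decides on an existential item $r$ knowing exactly the $\omega_l$ with $l<r$. So canonical strategies correspond to strategies of the existential player, who faces a uniformly random opponent.

\begin{lemma}\label{lem:canonical}
Every optimal deterministic strategy is canonical. All canonical strategies have the same value $\Psi^*$ of $\Psi$, and $\Psi^*$ can be computed efficiently.
\end{lemma}
\begin{proof}
Write $\Psi=\zeta\Psi_0+\sum_{r\text{ universal}}(\eta_r\Psi_r+\gamma_r\Psi'_r)$, where $\zeta\Psi_0$ collects the terms containing the $d_r$. The quantities $\Psi_0,\Psi_r,\Psi'_r$ and $Q$ are all $O(1)$. Give the conditions (T), (U$_r$) and (S$_r$) the weights $\zeta$, $\eta_r$ and $\gamma_r$, and list them by decreasing weight. So (T) comes first, followed by the pairs (U$_r$), (S$_r$) for decreasing $r$. Each weight is at least $1/\zeta$ times the next one, and at least $\varepsilon/\zeta$.

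Among regular strategies that satisfy all earlier conditions, we claim that the term belonging to a condition takes a fixed value if the condition holds, and is smaller by $\Omega(1)$ otherwise.

For (T), we have $\Psi_0=0$ if the condition holds, and $\Psi_0\le-\Omega(1)$ otherwise.

For (U$_r$), the earlier conditions imply that the event $r\in I$ depends only on the $\omega_l$ with $l\le r$. The variable $D_r$ depends only on the $\omega_l$ with $l\ge r$. Changing $\omega_r$ from $0$ to $1$ increases $D_r$ by $1$ if all later switches miss, and does not change it otherwise. If $u_r$ is the number of later switches, we get
\[
\Psi_r=2^{-r-u_r-2}s_r\,\E\big[\mathbf 1_{r\in I}\,(2\omega_r-1)\big].
\]
The expectation is $1/2$ under (U$_r$) and at most $1/2-2^{-h}$ otherwise.

For (S$_r$), note that (T) and (U$_r$) force switch $r$ to be probed at time at most $r$ on every path. Otherwise, flipping $\omega_r$ would not change the decision on item $r$. Hence $\Psi'_r=-\E[2^{-k'_r}]$ equals $-2^{-r}$ under (S$_r$) and is smaller by $\Omega(1)$ otherwise.

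This proves the claim and gives a formula for $\Psi^*$. Now consider a regular strategy that is not canonical, and the first condition that it violates. Compared with a canonical strategy, its loss in that term outweighs all later terms and the $O(\varepsilon^2)$ part of Lemma~\ref{lem:expansion}. So it is not optimal.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:agent}]
Consider a canonical strategy and let $\sigma:=\sum_{r\in I}s_r$. Then $k_r=r$ and
\[
\sum_{r\in I}s_rS_r=S\sigma-\tfrac12\sigma^2-\tfrac12\sum_{r\in I}s_r^2,
\]
so $Q=\E[\sigma^*\sigma-\sigma^2/2]$. Its net welfare is therefore
\begin{equation}\label{eq:square}
V_0+\varepsilon\Psi^*+\frac{\varepsilon^2\rho}2\Big((\sigma^*)^2-\E(\sigma-\sigma^*)^2\Big)+O(\varepsilon^2\zeta).
\end{equation}
The term $\E(\sigma-\sigma^*)^2$ is $0$ for a winning strategy of the existential player, and at least $2^{-h}$ for any other strategy. By Lemma~\ref{lem:canonical}, one comparison of $W$ with an efficiently computable number decides the game. Every element has at most four outcomes.

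For membership in $\PSPACE$, the recursion that defines $W$ has depth $n$. The expected rewards and costs of all deterministic strategies, from all states, have a common denominator of polynomial bit size. So the recursion runs in polynomial space.
\qed\end{proof}

The next consequence is the form of hardness that we transfer to contracts.

\begin{corollary}\label{cor:promise}
Given an instance over $\T$ with $m\le4$ and an element $e$ with three outcomes, it is $\PSPACE$-hard to distinguish the following cases: (I) every optimal deterministic strategy has $q_e\ge1/2$; (II) every optimal deterministic strategy has $q_e\le1/10$.
\end{corollary}
\begin{proof}
Use the promise version of Lemma~\ref{lem:game} and let $e$ be item $1$. By~\eqref{eq:square}, every optimal deterministic strategy plays the winning first move. If this move adds $s_1$, then $e$ is probed whenever anchor $1$ misses, so $q_e\ge1/2$.

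Otherwise $e$ is probed only after some prize hits. It is never probed once $b\ge6$. Indeed, replacing that probe by a simulated draw would save $c_e$ and lose at most $\E(X_e-6)^+=0$. So $e$ is probed only after another item hits, and $q_e\le\varepsilon S\le1/10$.
\qed\end{proof}

\section{Relationships between the Agent's Problem and OLCP}

The next lemma lets us attach a reward $L_i$ to the mere act of probing $i$. It does so through a rare and very large outcome, which almost never interferes with the rest of the search. Below, $M\ge1$ denotes an upper bound on the reward in the given instance.

\begin{lemma}\label{lem:jackpot}
Consider an instance over $\T$, rational numbers $L_i\ge0$ and $c'_i\ge0$ for $i\in E$, and $\gamma\in(0,1)$. For its strategies $\pi$ define
\[
R^+(\pi):=R(\pi)+\sum_iL_iq_i(\pi),\qquad F_\alpha(\pi):=\alpha R^+(\pi)-\sum_ic'_iq_i(\pi).
\]
In polynomial time one can construct a new instance, with the same elements and categories, that has the following property. For every $\alpha\in[0,1]$ there is a deterministic strategy $\pi$ of the given instance with
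\[
F_\alpha(\pi)\ge\max_{\tilde\pi}F_\alpha(\tilde\pi)-\gamma\qquad\text{and}\qquad\big|U_P(\alpha)-(1-\alpha)R^+(\pi)\big|\le\gamma,
\]
where $U_P$ refers to the new instance. The number of outcomes of $i$ at most doubles, and it is unchanged if $L_i=0$.
\end{lemma}
\begin{proof}
Give element $i$ the cost $c'_i$ and the value $X_i+\xi_iL_i/\eta$. Here the $\xi_i\in\{0,1\}$ are independent with mean $\eta$. For a deterministic strategy $\pi'$ of the new instance, let $\pi$ be its behavior when all $\xi_i$ are $0$. Every deterministic strategy of the given instance arises in this way.

With probability at least $1-n\eta$, all $\xi_i$ are $0$ and the two strategies coincide. With probability $\eta(1-\eta)^{n-1}$, only $\xi_i$ is $1$. In that event $\pi'$ follows $\pi$ until it probes $i$, so it probes $i$ with probability $q_i(\pi)$. Since singletons are feasible, its reward is then within $M$ of $L_i/\eta$ if it probes $i$, and at most $M$ otherwise. The remaining event has probability at most $n^2\eta^2$, and the reward in it is at most $M+\sum_iL_i/\eta$.

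Thus the expected reward of $\pi'$ is within $3n^2\eta(M+\sum_iL_i)$ of $R^+(\pi)$. Its expected cost is within $n\eta\sum_ic'_i$ of $\sum_ic'_iq_i(\pi)$. Choose $\eta$ so that these two errors sum to at most $\gamma/2$, and let $\pi'$ be a deterministic best response to $\alpha$.
\qed\end{proof}

\subsection{Exact Optimal Contracts}

We create two peaks of almost equal height in the principal's utility. The height of one of them depends on $q_e$.

\begin{proof}[of Theorem~\ref{thm:exact}]
Take an instance from Corollary~\ref{cor:promise}. Compute $\mu\in(0,1/100]$ such that the welfare of every deterministic strategy is an integer multiple of $\mu$. Add two elements $f_1,f_2$ of value $0$ and cost $0$. Let
\[
x_0:=\frac{\mu}{100M},\qquad P:=\frac{20M}{\mu},\qquad y_0:=\frac1{400P}.
\]
Assign to the elements $e,f_1,f_2$ the pairs $(P_i,y_i)=(1,1)$, $(P,1)$ and $(P+0.3,\,y_0)$, respectively. For these three elements let
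\[
L_i:=\frac{P_i}{x_0y_i},\qquad c'_i:=c_i+(1-x_0y_i)L_i.
\]
For all other elements let $L_i:=0$ and $c'_i:=c_i$. Apply Lemma~\ref{lem:jackpot} with a sufficiently small $\gamma$ of polynomial bit size. The new instance has $m\le6$. Writing $1-\alpha=x_0y$, we have
\begin{align*}
F_\alpha&=\big[U-x_0yR+(1-y)q_e\big]+\sum_{i\in\{f_1,f_2\}}\Big(1-\frac y{y_i}\Big)P_iq_i,\\
(1-\alpha)R^+&=x_0yR+yq_e+\sum_{i\in\{f_1,f_2\}}\frac y{y_i}P_iq_i.
\end{align*}
The three summands of $F_\alpha$ can be maximized independently. So the strategy $\pi$ from Lemma~\ref{lem:jackpot} is within $\gamma$ of the maximum in each of them.

Consider the contribution $(y/y_i)P_iq_i(\pi)$ of $i\in\{f_1,f_2\}$ to the principal's utility. If $y\ge y_i$, then $(y/y_i-1)P_iq_i\le\gamma$. If $y=(1-\sqrt\gamma)y_i$, then $P_i(1-q_i)\le\sqrt\gamma$. Hence, up to an error of $0.01$, the contribution is always at most $\min(1,y/y_i)P_i$, it vanishes for $y\ge(1+\mu/4)y_i$, and it equals $P_i$ for some $y\in[(1-\mu/4)y_i,\,y_i]$. There are four ranges of $y$.
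\begin{enumerate}[(i)]
\item Let $y>1+\mu/4$. The bracket in $F_\alpha(\pi)$ is at least $-\gamma$, which gives $x_0yR+yq_e\le M+1+\gamma$. So $U_P\le M+2<P$.
\item Let $|y-1|\le\mu/4$. For every strategy the bracket differs from $U$ by at most $0.3\mu$. So $U(\pi)>W-\mu$, and $\pi$ is optimal. The maximum of $U_P$ in this range is therefore more than $P+0.45$ in case (I), and less than $P+0.15$ in case (II).
\item Let $2y_0\le y<1-\mu/4$. Then $U_P\le(1-\mu/4)P+2<P$.
\item Let $y<2y_0$. The terms other than that of $f_2$ sum to at most $2y_0(P+2)\le0.01$. So the maximum of $U_P$ in this range is within $0.05$ of $P+0.3$.
\end{enumerate}
In case (I), every optimal contract has $y>1/2$, and $\OPT>P+0.4$. In case (II), every optimal contract has $y<1/2$, and $\OPT<P+0.4$. This proves both hardness claims.

For membership in $\PSPACE$, some optimal contract is $0$ or a breakpoint of $U_A$, so it has polynomial bit size. We enumerate all rational numbers of that size. For each of them we evaluate $U_P$ by the recursion from the proof of Theorem~\ref{thm:agent}, breaking ties by reward.
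\qed\end{proof}

\subsection{Marginal Contributions}

Order the elements of an instance as $1,\dots,n$. Let $W_\ell$ be the maximum welfare when only the first $\ell$ elements are available, and call $\Delta_\ell:=W_\ell-W_{\ell-1}$ the \emph{marginal contribution} of $\ell$. The next lemma makes these numbers control the principal's utility.

\begin{lemma}\label{lem:marginal}
Given an ordered instance over $\T$ and $\beta\in(0,1)$, one can construct in polynomial time a new instance with the same elements and categories, and a partition of $[0,1]$ into intervals $\mathcal A_1,\dots,\mathcal A_n$, such that for every $\ell$ the new instance satisfies
\begin{enumerate}[(i)]
\item $U_P(\alpha)\le\Delta_\ell+\beta$ for all $\alpha\in\mathcal A_\ell$;
\item $\OPT\ge\Delta_\ell^2/(4M)-\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Lambda\geq M$ be large. We write $o(1)$ for terms of absolute value at most $\mathrm{poly}(n,M)/\Lambda$, and we choose $\Lambda$ so that all of them are below $\beta$. Apply Lemma~\ref{lem:jackpot} with $L_i:=\Lambda^{2i}$, $c'_i:=c_i+L_i$ and $\gamma:=1/\Lambda$. Let $x:=1-\alpha$, and let $\pi$ be the strategy from that lemma. Then $F_\alpha=U-xR^+$, and so
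\begin{equation}\label{eq:profit}
U_P(\alpha)=xR^+(\pi)+o(1)=U(\pi)-\max F_\alpha+o(1).
\end{equation}
Since $\max F_\alpha\ge0$, we also have $xR^+(\pi)\le M+1$. Halting $\pi$ just before it first probes an element beyond $j$ shows that
\begin{equation}\label{eq:truncate}
U(\pi)\le W_j+M\sum_{i>j}q_i(\pi)\qquad\text{for every }j.
\end{equation}

Let $\mathcal A_\ell$ correspond to $\Lambda^{-2\ell-1}<x\le\Lambda^{-2\ell+1}$, where the range for $\ell=n$ is extended down to $0$. In this range $xL_i\ge\Lambda$ for $i>\ell$, so $\sum_{i>\ell}q_i(\pi)\le(M+1)/\Lambda$. By~\eqref{eq:truncate}, $U(\pi)\le W_\ell+o(1)$. Moreover $x\le1/\Lambda$, and $xL_i\le1/\Lambda$ for $i<\ell$. Hence $\max F_\alpha\ge W_{\ell-1}-o(1)$, and (i) follows from~\eqref{eq:profit}. For $x>1/\Lambda$, every element has $xL_i\ge\Lambda$, and the same argument gives $U_P(\alpha)=o(1)$. We add this range to $\mathcal A_1$.

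For (ii), we may assume that $\Delta_\ell>2/\Lambda$. Then $x:=\Delta_\ell/(2L_\ell)$ lies in the range of $\mathcal A_\ell$. An optimal strategy on the first $\ell$ elements shows that
\[
U(\pi)\ge F_\alpha(\pi)\ge W_\ell-\Delta_\ell/2-o(1).
\]
Inequality~\eqref{eq:truncate} with $j=\ell-1$ now gives $Mq_\ell(\pi)\ge\Delta_\ell/2-o(1)$. Therefore $U_P(\alpha)\ge xL_\ell q_\ell(\pi)-o(1)\ge\Delta_\ell^2/(4M)-o(1)$.
\qed\end{proof}

\section{Approximating Optimal Linear Contracts}

\subsection{Hard Marginal Contributions}

The gap in Section~\ref{sec:pspace} is exponentially small, so Theorem~\ref{thm:approx} needs a second construction. Its notation is independent of the first one, and $O(\cdot)$ now hides absolute constants.

For a directed graph $G$ without loops, parallel arcs or opposite arcs, let $\mathrm{mas}(G)$ be the maximum number of forward arcs in an ordering of its vertices. Deciding whether $\mathrm{mas}(G)\ge\kappa$ is $\mathsf{NP}$-complete~\cite{karp}. Opposite arcs can be excluded because such a pair contributes exactly one forward arc to every ordering.

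\begin{lemma}\label{lem:two}
Let $(G_1,\kappa_1)$ and $(G_2,\kappa_2)$ be two such instances, with $h$ vertices in total and integers $0\le\kappa_1,\kappa_2\le h^2$. In polynomial time one can construct a keyed instance with $a=500h$ and two switches, and a number $\Delta^*\ge1/\mathrm{poly}(h)$, with the following properties. Without the switches, the maximum net welfare is $0$. If switch $1$ and then switch $2$ are added, the marginal contribution of switch $k$ is at least $\Delta^*$ when $\mathrm{mas}(G_k)\ge\kappa_k$, and is exactly $0$ otherwise.
\end{lemma}
\begin{proof}
\emph{Two ordering problems on one vertex set.} Number the vertices of the disjoint union of $G_1$ and $G_2$ by $1,\dots,h$. Let $\Gamma(i,j)$ be $1$ if $ij$ is an arc, $-1$ if $ji$ is an arc, and $0$ otherwise. Let $\chi_k(i):=0$ if $i$ belongs to $G_k$, and $\chi_k(i):=2i$ otherwise. Put
\[
\Gamma_k(i,j):=\Gamma(i,j)+\chi_k(j)-\chi_k(i).
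\]
An ordering $\prec$ that maximizes $\sum_{i\prec j}\Gamma_k(i,j)$ is sorted by $\chi_k$, because swapping an adjacent inverted pair increases the sum. So it starts with the vertices of $G_k$ and continues in a fixed order. The maximum thus equals $2\,\mathrm{mas}(G_k)$ plus an efficiently computable constant.

\smallskip\noindent\emph{The prizes.} Let $\delta:=1/(32h)$, $t_1:=57h$ and $t_2:=73h$. For $u=0,\dots,h-1$ let $s_u:=1-u/(4h)$, and let $\phi_i:=\sum_{u=1}^{i-1}s_u^2$. Let
\[
f_i(u):=\frac{\Gamma(i,u)-\Gamma(i,u+1)}{s_u}\quad\text{if }1\le u<i,\qquad f_i(u):=0\quad\text{otherwise}.
\]
For each vertex $i$ define the step function
\[
S_i(y):=\begin{cases}
1& y\in[0,40h),\\
s_u+\delta f_i(u)& y\in[40h+u,\,40h+u+1),\ 0\le u<h,\\
\frac12+\frac1{16h}\big(\phi_i-\sum_{u=i}^{h-1}s_u+\delta\chi_1(i)\big)& y\in[41h,t_1),\\
\frac14+\frac\delta{16h}\big(\chi_2(i)-\chi_1(i)\big)& y\in[t_1,t_2),\\
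\frac18& y\in[t_2,a),\\
0& y\ge a.
\end{cases}
\]
This function is nonincreasing. Indeed, $|\delta f_i(u)|\le1/(12h)$, so the second line decreases from $1$ and stays at least $2/3$. The third line lies in $[3/8,5/8]$, and the fourth is within $1/256$ of $1/4$.

Let $\varepsilon$ be a sufficiently small constant times $h^{-5}$. Prize $i$ has $\Pr[X_i>y]=\varepsilon S_i(y)$ for $y\geq0$. Its cost is $\varepsilon\int_{40h+i}^aS_i$, so its grade is $\tau_i=40h+i<t_1$. The definitions give
\begin{equation}\label{eq:design}
\int_{\tau_j}^{\tau_i}S_iS_j=\phi_i-\phi_j+\delta\Gamma(i,j),\qquad
\int_{\tau_i}^{t_k}S_i=4(k+1)h+\phi_i+\delta\chi_k(i).
\end{equation}
For $i>j$ the first identity holds because $f_j(u)=0$ for $u\ge j$, and the sum of $s_uf_i(u)$ telescopes. For $i<j$ it follows by antisymmetry.

\smallskip\noindent\emph{The search at a fixed threshold.} Suppose that no switches are available, the current threshold is $t\in\{t_1,t_2,a\}$, and no prize has hit. By~\eqref{eq:key}, probing the key is worth at most $-1+h\varepsilon a/2\le-1/2$. Now suppose that prize $i$ is probed, leaving the set $N$ of prizes unprobed. We use Lemma~\ref{lem:key} and the formula $\E Z=b+\int_b^\infty\Pr[\max_{j\in N}Y_j>y]\,dy$. The probability of a hit times the value after it, minus the cost, equals
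\begin{equation}\label{eq:step}
\varepsilon u_i(t)+\frac{\varepsilon^2}2\sum_{j\in N}\int_0^{\tau_j}(1-S_i)S_j+O(h^3\varepsilon^3),
\end{equation}
where
\[
u_i(t):=\frac12\int_0^aS_i-1+\frac12\int_t^aS_i-\int_{\tau_i}^aS_i=\frac12\int_0^{\tau_i}S_i-\frac12\int_{\tau_i}^tS_i-1.
\]
The integral $\int_0^{\tau_i}S_i$ lies in $[40h,41h]$. The integral $\int_{\tau_i}^tS_i$ is at most $14h$ for $t\le t_2$, and at least $65h$ for $t=a$. So~\eqref{eq:step} is positive for $t\in\{t_1,t_2\}$, and at most $-\varepsilon/2$ for $t=a$.

At threshold $a$, the maximum net welfare is therefore $0$. Moreover, every strategy that starts with a prize or the key has net welfare at most $-\varepsilon/2$.

At threshold $t_k$, an optimal strategy probes all prizes in some order $\prec$ until one hits. A prize with $r$ predecessors is reached with probability $(1-\varepsilon)^r$. Summing~\eqref{eq:step}, the net welfare of the order is
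\[
\varepsilon\sum_iu_i(t_k)+\varepsilon^2\sum_{i\prec j}w_k(i,j)+O(h^4\varepsilon^3),
\]
where
\[
w_k(i,j):=-u_j(t_k)+\frac12\int_0^{\tau_j}(1-S_i)S_j=1+\frac12\int_{\tau_j}^{t_k}S_j-\frac12\int_0^{\tau_j}S_iS_j.
\]
By~\eqref{eq:design}, we have $w_k(i,j)-w_k(j,i)=\frac\delta2\Gamma_k(i,j)$. Thus
\[
\sum_{i\prec j}w_k(i,j)=\frac12\sum_{i\ne j}w_k(i,j)+\frac\delta4\sum_{i\prec j}\Gamma_k(i,j).
\]
So the maximum net welfare $H_k$ at threshold $t_k$ satisfies
\[
H_k=C_k+\tfrac12\delta\varepsilon^2\,\mathrm{mas}(G_k)+O(h^4\varepsilon^3)
\]
for an efficiently computable number $C_k=\varepsilon\sum_iu_i(t_k)+O(h^3\varepsilon^2)$. Let
\[
\theta_k:=C_k+\tfrac12\delta\varepsilon^2\big(\kappa_k-\tfrac12\big)>0,\qquad\mu:=\delta\varepsilon^2/8.
\]
By the choice of $\varepsilon$, we have $H_k\ge\theta_k+\mu$ if $\mathrm{mas}(G_k)\ge\kappa_k$, and $H_k\le\theta_k-\mu$ otherwise.

\smallskip\noindent\emph{The switches.} Let $p:=\mu/(2a)$. Switch $k$ has threshold $t_k$, hits with probability $p$, and costs $p\theta_k$.

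Consider a continuation from threshold $a$ that starts with a prize or the key. Conditioning on whether some unprobed switch hits, its net value is at most $-(1-2p)\varepsilon/2+2pa<0$. So an optimal strategy probes only switches until one of them hits. With switch $1$ alone, the maximum net welfare is thus
\[
W':=p(H_1-\theta_1)^+.
\]
This is at least $p\mu$ or exactly $0$, as required.

Now let both switches be available. If switch $1$ hits, then switch $2$ is useless because $t_1<t_2$. If switch $2$ hits while switch $1$ is unprobed, the same conditioning shows that the net value is some $H'_2\in[H_2,H_2+pa]$. The maximum net welfare is therefore
\[
W'':=\max\Big\{0,\ \ p(H_1-\theta_1)+(1-p)p(H_2-\theta_2)^+,\ \ p(H'_2-\theta_2)+(1-p)W'\Big\}.
\]
If $H_2\le\theta_2-\mu$, then $H'_2<\theta_2$ and $W''=W'$. If $H_2\ge\theta_2+\mu$, then $W''-W'\ge p\mu-pW'\ge p\mu/2$, because $W'\le pa=\mu/2$. The lemma holds with $\Delta^*:=p\mu/2$.
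\qed\end{proof}

The free elements of a keyed instance still have large marginal contributions. We spread them over many parallel copies.

\begin{proof}[of Theorem~\ref{thm:approx}]
Take the instance of Lemma~\ref{lem:two} and an integer $N\ge h+3$. Replace each free element, of value $v\in\{a,3a\}$, by $N$ free elements of the same category with values $v/N,2v/N,\dots,v$. Order all free elements first, by increasing value. Then put the key and the prizes, then switch $1$, and then switch $2$. There are $n\le|K|N$ elements, and the reward is at most $M:=3a|K|$.

Each free element has marginal contribution at most $3a/N$. Once all of them are present, only the largest one in each category matters. So the key and the prizes have marginal contribution $0$, and the switches behave as in Lemma~\ref{lem:two}. Call switch $k$ \emph{good} if $\mathrm{mas}(G_k)\ge\kappa_k$.

Let $\nu:=(\Delta^*)^2/(8M)$ and choose $N=\mathrm{poly}(h)$ with $N^\psi>4a|K|/\nu$. Apply Lemma~\ref{lem:marginal} with $\beta:=a/N\le\nu$. If some switch is good, then $\OPT\ge\nu$. Outside the intervals of the good switches, we have
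\[
U_P(\alpha)\le\frac{4a}N<\frac{\nu}{n^{1-\psi}}.
\]

For (b), take the two graph instances to be equal. An algorithm as in (b) then decides whether $\mathrm{mas}(G_1)\ge\kappa_1$.

An algorithm as in (a) outputs a contract in the interval of a good switch whenever one exists. We conclude as in~\cite{selman}. Given a CNF formula, set its first variable in both ways and reduce the two resulting formulas to $(G_1,\kappa_1)$ and $(G_2,\kappa_2)$. Keep the first formula if the contract lies in the interval of switch $1$, and the second one otherwise. This step preserves satisfiability. Repeating it for all variables decides satisfiability in polynomial time.
\qed\end{proof}

\subsection{Estimating the Principal's Utility}\label{sec:upper}

In this subsection the template is arbitrary.

\begin{proof}[of Theorem~\ref{thm:upper}]
Since $U_A\ge0$, we have $\OPT\le W$. We first show that $W\le2n\ln(2n)\,\OPT$.

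Let $r(x)$ be the reward of a best response to $\alpha=1-x$, for $x\in(0,1]$. Then $r(x)\le\OPT/x$ and $W=U_A(1)-U_A(0)=\int_0^1r(x)\,dx$. A best response never probes an element with $\alpha\E X_i<c_i$, since replacing the probe by a simulated draw would be strictly better. So only elements with $\E X_i>c_i$ contribute to $r(x)$. For them let $x_i:=1-c_i/\E X_i$. Then
\[
r(x)\le\sum_{i:\,x\le x_i}\E X_i\qquad\text{and}\qquad x_i\E X_i=\E X_i-c_i\le W.
\]
The integral of $r$ over each interval $[x_i/(2n),x_i]$ is at most $\OPT\ln(2n)$. The integral outside these intervals is at most $\sum_ix_i\E X_i/(2n)\le W/2$. This proves the inequality.

For each category, compute the expectation of the maximum of $0$ and the surrogates in that category. Let $\widetilde W$ be the largest of these numbers. By Proposition~\ref{prop:surrogate}, $\widetilde W\le W\le|K|\widetilde W$. Output $V:=\widetilde W/(2n\ln(2n))$.
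\qed\end{proof}

\section{Remaining Questions}

Theorem~\ref{thm:upper} estimates the optimal utility but does not produce a contract. We do not know whether a deterministic algorithm can find a contract within a factor $n^{1+o(1)}$ for every fixed template. The reduction for Theorem~\ref{thm:approx} uses a growing number of outcomes and values of exponential magnitude. So it leaves open the approximability when $m$ is constant, or when all numbers are polynomially bounded.

\end{document}
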